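\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}

\title{Faster Distributionally Robust Multi-Task Reinforcement Learning via Fading-Curvature Task Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive task sampling aims to minimize an agent's worst return gap over $k$ tasks. When gaps lie in $[0,M]$ and the policy learner has regret at most $C\sqrt T$, the DRATS algorithm of Corrado, Huang and Hanna brings the worst time-averaged gap within $O((C+M\sqrt{\log k})/\sqrt T)$ of optimal. The second term is the sampler's regret, which cannot be improved against arbitrary gaps. We show that it can be improved against the gaps produced by any low-regret learner. We introduce \textbf{Fa}ding-\textbf{C}urvature \textbf{T}ask \textbf{S}ampling (FaCTS), which bounds the same error, under the same assumptions, by
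\[
\frac{C}{\sqrt T}+O\Big(\frac{(M^3Ck\log^2k)^{1/4}}{T^{5/8}}+\frac{M(k\log^2k)^{1/3}}{T^{2/3}}\Big).
\]
The leading term no longer depends on $k$ or $M$, and we prove that its constant and the exponent $5/8$ are both optimal. If the iterates may be reweighted after training, we determine the optimal excess over $C/\sqrt T$ up to absolute constants. For $T\ge k$ it is $\Theta(M\sqrt k/T)$.
\end{abstract}

\section{Introduction}

A multi-task reinforcement learning (RL) agent must decide how much attention each task receives. Corrado, Huang and Hanna~\cite{drats} base this decision on the \emph{return gap}, the amount by which the agent falls short of a target return. They analyze their algorithm, DRATS, as a game between a task sampler and a policy learner, and assume only that the learner has regret at most $C\sqrt T$. Their main theorem states that the worst time-averaged gap is within $\epsilon$ of optimal after
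\begin{equation}\label{eq:drats}
T\ \ge\ 4\big(G\sqrt{2\log k}+C\big)^2/\epsilon^2
\end{equation}
rounds, where $G\ge2M$ and $M$ bounds the gaps.

The proof adds the regrets of the two players. The sampler's regret is of order $M\sqrt{T\log k}$, which is optimal for prediction with expert advice~\cite{cbl}. Faster rates in games are known when the opponent changes slowly, but a low-regret learner may change its policy completely in every round. It therefore appears that a better sampler could gain only a constant factor.

In this work, we show that it can gain a power of $T$. Low regret does restrict the learner: most of its policies must be almost equally good under the \emph{average} task distribution. Our sampler stabilizes itself with a quadratic penalty, and removes the penalty gradually before training ends. The cost of the removal depends only on average task distributions, so the learner's regret bound controls it. Our contributions are:
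\begin{enumerate}
\item We introduce FaCTS, which reaches the conclusion of~\cite{drats}, under the same assumptions, in
\[
O\big(C^2/\epsilon^2+\sqrt k\,\log k\,(M/\epsilon)^{3/2}\big)
\]
rounds (Theorem~\ref{thm:main}). For fixed $C>0$, $M$ and $k$, the number of rounds is $(1+o(1))C^2/\epsilon^2$ as $\epsilon\to0$.
\item We prove a lower bound showing that, for fixed $C>0$, $M$ and $k$, the optimal error is $C/\sqrt T+\Theta(T^{-5/8})$ (Theorem~\ref{thm:lower}).
\item We determine the optimal error, for all $k$ and $T$, when the time average may be replaced by any mixture of the iterates (Theorem~\ref{thm:weighted}).
\end{enumerate}

\section{Related Work}

\paragraph{Distributionally Robust Optimization.}
DRATS, like group distributionally robust optimization~\cite{sagawa}, follows the scheme of Freund and Schapire~\cite{fs}. Using optimally tuned exponential weights as the sampler gives error $(C+M\sqrt{(\log k)/2})/\sqrt T$~\cite[Theorem 2.2]{cbl}. To our knowledge, no better worst-case order was known for the time average under the assumptions of~\cite{drats}. Work on the sample complexity of convex problems~\cite{soma,nguyen} addresses noisy feedback, which neither that theorem nor ours models.

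\paragraph{Fast Learning in Games.}
Optimistic algorithms use the last payoff as a prediction of the next~\cite{chiang,rs}. They converge at rates near $1/T$ when both players use them~\cite{rs,syrgkanis}, but their guarantee reverts to $1/\sqrt T$ against an unstable opponent. FaCTS borrows this prediction, along with the log-determinant argument for full-matrix regularizers~\cite{hak}. Bounding a path length by a sum of regrets has a precedent in~\cite{anagnostides}, where both players are optimistic. Epochs that shrink toward the horizon appear in~\cite{jain}, for a different purpose. Our new step is to remove the regularizer at a cost that an arbitrary low-regret opponent keeps small.

\paragraph{Cutting Planes and Reweighted Iterates.}
The work closest to Theorem~\ref{thm:weighted} is that of Bullins, Guzm\'an, Mart\'inez-Rubio and Molina~\cite{bullins}. They study the max-regret game that underlies its upper bound, and use a minimax argument to obtain optimization rates that are tight up to logarithms. If the value of the game is known in advance, the problem also reduces to chasing nested convex bodies in $\ell_1$. There, Bubeck et al.~\cite{bubeck} obtain $O(\sqrt k\log k)$ and Chen~\cite{chen} determines the optimal ratio. What Theorem~\ref{thm:weighted} adds is an explicit sampler that loses no logarithm at any horizon and does not know the value, together with a matching lower bound. Its proof uses padded centroids, as in~\cite{bubeck}, and one potential per error scale, as in~\cite{liu,sakaue}. For best-response learners, Klein and Young~\cite{ky} prove lower bounds on the number of rounds. Gr\o nlund et al.~\cite{gronlund} find optimally sparse mixtures, but first train for order $\log k/\epsilon^2$ rounds. None of these results improves the upper bound for the time average.

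\section{Preliminaries: The Task-Sampling Game}

There are $k\ge2$ tasks and a set $\Theta$ of policy parameters. Task $i$ has expected return $J_i(\theta)$, reference return $J_i^{\rm ref}$, and gap $g_i(\theta)=\max\{J_i^{\rm ref}-J_i(\theta),0\}\in[0,M]$. We write $g(\theta)$ for the vector of gaps, $\Delta^k$ for the probability simplex, $p_0$ for the uniform distribution, and
\[
v^*=\min_{\theta\in\Theta}\max_{i\in[k]}g_i(\theta).
\]
We assume no convexity. Logarithms are natural, $x_+=\max\{x,0\}$, and $\|u\|_\Sigma^2=u^\top\Sigma u$.

We use the protocol of~\cite{drats}. In round $t\in[T]$ the sampler announces $q_t\in\Delta^k$. The learner then picks $\theta_t$ as a function of $q_1,\dots,q_t$, and the sampler observes $g(\theta_t)$.

\begin{definition}[\cite{drats}]\label{def}
A learner is $C$-low-regret if every sequence $q_1,\dots,q_T\in\Delta^k$ satisfies
\[
\sum_{t=1}^T\ip{q_t}{g(\theta_t)}\le\min_{\theta\in\Theta}\sum_{t=1}^T\ip{q_t}{g(\theta)}+C\sqrt T.
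\]
\end{definition}

We allow $C=0$. For a randomized learner, we read the definition as holding for each value of its random seed. We use the normalized quantities
\[
\ell_t=g(\theta_t)/M,\qquad \ell_0=0,\qquad d_t=\ell_t-\ell_{t-1},\qquad S=C\sqrt T/M.
\]
The average task distribution is $\bar q_t=\frac1t\sum_{s\le t}q_s$. The sampler's regret against $u\in\Delta^k$ is $\Reg_t(u)=\sum_{s\le t}\ip{u-q_s}{\ell_s}$.

\section{Fading-Curvature Task Sampling (FaCTS)}

We first identify the restriction that low regret places on the observed gaps. We then build a sampler around it and state our guarantees.

\subsection{Low Regret as a Constraint on the Gaps}

The increments $d_s$ may be large in every round. The following lemma bounds their total size in the direction $\bar q_t$.

\begin{lemma}\label{lem:var}
Let $V_t=\sum_{s\le t}|\ip{\bar q_t}{d_s}|$. Against a $C$-low-regret learner, every sampler satisfies
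\[
V_t\le1+2S+2\Reg_t(\bar q_t)\qquad\text{for all }t\le T.
\]
\end{lemma}
\begin{proof}
Let $f=\min_\theta\ip{\bar q_t}{g(\theta)}/M$. Apply Definition~\ref{def} to the sequence $q_1,\dots,q_t,\bar q_t,\dots,\bar q_t$. The first $t$ responses are unchanged, each later round has normalized loss at least $f$, and the best fixed policy has total loss $Tf$. Hence $\sum_{s\le t}\ip{q_s}{\ell_s}\le tf+S$.

The numbers $e_s=\ip{\bar q_t}{\ell_s}-f$, for $1\le s\le t$, are therefore nonnegative with sum at most $S+\Reg_t(\bar q_t)$. Finally, $|\ip{\bar q_t}{d_1}|\le1$, and $|\ip{\bar q_t}{d_s}|\le e_s+e_{s-1}$ for $s\ge2$.
\end{proof}

\subsection{Curvature-Regularized Task Sampling}

Suppose the sampler follows the leader with a penalty $\lambda\|u\|_\Sigma^2$, where $\Sigma=\sum_sd_sd_s^\top$. This makes it stable in the directions in which the gaps fluctuate. However, the penalty enters the regret bound, and for a single task $u$ it can be of order $\lambda T$.

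FaCTS therefore removes the penalty over a later block of $n$ rounds. In each of them it replaces a $1/n$ fraction of the penalty by its tangent at $q_t$. Apart from a favorable constant, what remains is $2\lambda u^\top\Sigma\tilde q$, where $\tilde q$ is the average of $q_t$ over the block. Since $\tilde q$ is a linear combination of two prefix averages, Lemma~\ref{lem:var} controls this term for all $u$ at once.

We apply this idea in epochs of decreasing length. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\Gamma=k\log^2k,\qquad R=5(\Gamma T)^{1/3}+3(\Gamma TS)^{1/4},\\
\beta=\frac R{\log k},\qquad L=\Big\lceil\frac{R^2}{\log k}\Big\rceil,\qquad\kappa=\frac{\Gamma T}{R^3}.
\end{gathered}
\end{equation}
Epochs are numbered backward from the horizon. For $j\ge0$, let
\[
L_j=4^jL,\qquad t_j=\Big(T-\sum_{i<j}L_i\Big)_+,\qquad E_j=\{t_{j+1}+1,\dots,t_j\},\qquad\Sigma_j=\sum_{s\in E_j}d_sd_s^\top.
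\]
Thus $E_0$ comes last, and $|E_j|\le L_j$, with equality whenever $E_{j+1}\ne\emptyset$. The penalty weights are $\lambda_0=0$ and $\lambda_j=2^j\kappa L/T$ for $j\ge1$. Each epoch builds its own penalty while removing that of the epoch before it.

\begin{algorithm}[ht]
\caption{Fading-Curvature Task Sampling (FaCTS)}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} horizon $T$, gap bound $M$, regret constant $C$
\STATE Set the parameters by \eqref{eq:par}, and let $U_0(u)=-\beta\,\KL(u\|p_0)$.
\FOR{$t=1,\dots,T$}
\STATE Play $q_t=\argmax_{u\in\Delta^k}\{U_{t-1}(u)+\ip u{\ell_{t-1}}\}$ and observe $\ell_t$.
\STATE With $j$ such that $t\in E_j$, update
\[
U_t(u)=U_{t-1}(u)+\ip u{\ell_t}-\lambda_j\ip u{d_t}^2+\frac{\lambda_{j+1}}{L_j}\|u-q_t\|^2_{\Sigma_{j+1}}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each round maximizes an entropy plus a concave quadratic over $\Delta^k$. The sampler stores $O(k^2)$ numbers.

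\subsection{Convergence Analysis}

Our main result has the same hypotheses and the same left-hand side as the convergence theorem of~\cite{drats}.

\begin{theorem}[Convergence of FaCTS]\label{thm:main}
Let the gaps lie in $[0,M]$ and let the learner be $C$-low-regret. For every $T\ge1$, FaCTS satisfies
\[
\max_{i\in[k]}\frac1T\sum_{t=1}^Tg_i(\theta_t)\le v^*+\frac C{\sqrt T}+\frac{36\,(M^3Ck\log^2k)^{1/4}}{T^{5/8}}+\frac{60\,M(k\log^2k)^{1/3}}{T^{2/3}}.
\]
If $C$ is unknown, setting $S=0$ in \eqref{eq:par} gives the bound $v^*+1.4\,C/\sqrt T+60M(k\log^2k)^{1/3}T^{-2/3}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

With $a=C/\sqrt T$ and $b=M(\Gamma/T^2)^{1/3}$, the error bound is $a+36a^{1/4}b^{3/4}+60b$. This gives the round counts stated in the introduction. In particular, the $M^2\log k/\epsilon^2$ term of \eqref{eq:drats} is replaced by one that grows as $\epsilon^{-3/2}$. The next theorem shows that, for fixed $C>0$, the dependence on $T$ cannot be improved, even by a sampler that knows the instance.

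\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $(16T)^{1/3}\le4C\sqrt T/M\le T/1024$, which holds for all large $T$ when $C,M>0$ are fixed. For every $k\ge2$ there are gaps in $[0,M]$ and a $C$-low-regret learner such that every sequence $q_1,\dots,q_T$ leads to
\[
\max_{i\in[k]}\frac1T\sum_{t=1}^Tg_i(\theta_t)\ge v^*+\frac C{\sqrt T}+\frac{(M^3C)^{1/4}}{64\,T^{5/8}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Reweighting the Iterates}

The time average measures performance during training. If only the final agent matters, it can instead draw $\theta_t$ with probability $w_t$ at the start of each episode. By convexity, its gap on task $i$ is at most $\sum_tw_tg_i(\theta_t)$. The best weights solve a linear program in the observed gaps. Define
\[
\hat v_T=\min_{w\in\Delta^T}\max_{i\in[k]}\sum_{t=1}^Tw_tg_i(\theta_t),\qquad\rho(k,T)=\frac{\sqrt{n\log(ek/n)}}T,\quad\text{where }n=\min\{k,T\}.
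\]

\begin{theorem}[Optimal rate with reweighting]\label{thm:weighted}
There are absolute constants $c_1,c_2>0$ such that the following hold for all $k\ge2$, $T\ge1$, $C\ge0$ and $M>0$.
\begin{enumerate}
\item[(a)] There is a deterministic sampler, which needs neither $C$ nor $T$, such that for all gaps in $[0,M]$ and all $C$-low-regret learners,
\[
\hat v_T\le v^*+C/\sqrt T+c_1M\rho(k,T).
\]
\item[(b)] For every sampler, possibly randomized, there are gaps in $[0,M]$ and a $C$-low-regret learner such that, with probability at least $1/2$,
\[
\hat v_T\ge v^*+\min\big\{M/2,\ C/\sqrt T+c_2M\min\{1,\rho(k,T)\}\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:wup} and~\ref{app:wlow}.
\end{proof}

The instances in both lower bounds are one-step RL problems. The action set is $\Theta$, the reward in task $i$ is $M-g_i(\theta)$, and every reference return is $M$.

\section{Limitations}

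Our results have four main limitations. First, like the theorem they improve, they assume exact gaps and a low-regret learner. We do not analyze Monte Carlo estimates, and we report no experiments. Second, FaCTS needs the horizon, and its bound improves on exponential weights only once $T$ exceeds a large constant times $k^2\log k$. For shorter horizons one should run exponential weights. Third, Theorem~\ref{thm:lower} does not settle the dependence on $k$, or whether the exponent $2/3$ is optimal when $C=0$. Fourth, the sampler of Theorem~\ref{thm:weighted}(a) is defined through high-dimensional integrals, and we do not bound its running time.

\section{Conclusion}

We studied how quickly task sampling can reduce the worst return gap when the policy learner is known only to have low regret. That assumption already makes the sampler's share of the error a lower-order term. For fixed $C>0$, $M$ and $k$, the optimal error is $C/\sqrt T+\Theta(T^{-5/8})$ for the time average and $C/\sqrt T+\Theta(1/T)$ for the best mixture of the iterates.

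\appendix

\section{Convergence Analysis}\label{app:main}

In this appendix, we prove Theorem~\ref{thm:main} by showing that $\Reg_T(u)\le12R$ for every $u\in\Delta^k$. We bound the sampler's regret in terms of the quantities $V_t$, and then use Lemma~\ref{lem:var} to bound these in terms of the regret.

We first record some consequences of \eqref{eq:par}. We have $\kappa\le1/125$, $\kappa S\le R/81$ and $R\ge5\log k\ge1$. Hence $L\le2R^2/\log k$ and $L/\beta\le2R$. For $j\ge1$,
\begin{equation}\label{eq:lam}
\frac{2^jk\log k}R\le\lambda_j\le\frac{2^{j+1}k\log k}R,\qquad\frac{T\lambda_j}{L_{j-1}}=2^{2-j}\kappa.
\end{equation}
If $j\ge1$ and $E_j\neq\emptyset$, then $L_{j-1}\le T$, so $\lambda_j\le2\kappa\le1/8$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: stability of the sampler.}
Let $t$ be the $m$-th round of $E_j$, and put $\Sigma_{j,t}=\sum_{s\in E_j,\,s<t}d_sd_s^\top$. The quadratic terms of all epochs before $E_{j+1}$ have cancelled. Up to an affine function, $U_{t-1}(u)$ therefore equals
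\[
-\beta\,\KL(u\|p_0)-\lambda_j\|u\|^2_{\Sigma_{j,t}}-\Big(1-\frac{m-1}{L_j}\Big)\lambda_{j+1}\|u\|^2_{\Sigma_{j+1}}.
\]
The factor in parentheses is at least $1/L_j$, and $\KL(\cdot\|p_0)$ is $1$-strongly convex for $\|\cdot\|_1$. Fix $u\in\Delta^k$ and put $z=u-q_t$. The optimality of $q_t$ gives
\[
U_{t-1}(u)+\ip u{\ell_{t-1}}\le U_{t-1}(q_t)+\ip{q_t}{\ell_{t-1}}-\frac\beta2\|z\|_1^2-\lambda_j\|z\|^2_{\Sigma_{j,t}}-\frac{\lambda_{j+1}}{L_j}\|z\|^2_{\Sigma_{j+1}}.
\]
Insert this into the update for $U_t$ and drop $-\lambda_j\ip u{d_t}^2$. The two terms in $\Sigma_{j+1}$ cancel, leaving
\begin{equation}\label{eq:step}
\max_uU_t(u)\le\max_uU_{t-1}(u)+\ip{q_t}{\ell_t}+\sigma_t,
\end{equation}
where
\[
\sigma_t=\max_{\|z\|_1\le2}\Big\{\ip z{d_t}-\frac\beta2\|z\|_1^2-\lambda_j\|z\|^2_{\Sigma_{j,t}}\Big\}\ge0.
\]
Since $\|d_t\|_\infty\le1$, we have $\sigma_t\le1/(2\beta)$. So the $\sigma_t$ of $E_0$ sum to at most $L/(2\beta)\le R$.

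For $j\ge1$, let $A_t=\frac\beta2I+\lambda_j\Sigma_{j,t}$ and $x_t=\lambda_jd_t^\top A_t^{-1}d_t$. Using $\|z\|_1\ge\|z\|_2$ and $\lambda_j\le1/8$,
\[
\sigma_t\le\min\Big\{2,\frac{x_t}{4\lambda_j}\Big\}\le\frac{\min\{1,x_t\}}{4\lambda_j}\le\frac{\log(1+x_t)}{2\lambda_j}=\frac1{2\lambda_j}\log\frac{\det(A_t+\lambda_jd_td_t^\top)}{\det A_t}.
\]
This telescopes over $E_j$. By $\operatorname{tr}\Sigma_j\le kL_j$, the AM--GM inequality and \eqref{eq:lam},
\[
\sum_{t\in E_j}\sigma_t\le\frac k{2\lambda_j}\log\Big(1+\frac{2\lambda_jL_j}\beta\Big)\le\frac{R\log(1+8^{j+1}k\log k)}{2^{j+1}\log k}\le\frac{(3j+5)R}{2^{j+1}}.
\]
These bounds sum to $5.5R$ over $j\ge1$. Since $\max_uU_0(u)=0$, summing \eqref{eq:step} yields
\begin{equation}\label{eq:pot}
U_t(u)\le\sum_{s\le t}\ip{q_s}{\ell_s}+6.5R\qquad\text{for all }t\le T,\ u\in\Delta^k.
\end{equation}

\textbf{Step 2: the cost of removing the penalties.}
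Let $V$ be the largest $V_{t_j}$ over the nonempty epochs. At the end of a nonempty epoch $E_j$,
\[
U_{t_j}(u)=\sum_{s\le t_j}\ip u{\ell_s}-\beta\,\KL(u\|p_0)-\lambda_j\|u\|_{\Sigma_j}^2+\sum_{i>j:\,E_i\ne\emptyset}\frac{\lambda_i}{L_{i-1}}\sum_{t\in E_{i-1}}\big(\|u-q_t\|^2_{\Sigma_i}-\|u\|^2_{\Sigma_i}\big).
\]
The innermost sum is at least
\[
-2u^\top\Sigma_i\sum_{t\in E_{i-1}}q_t=-2\sum_{s\in E_i}\ip u{d_s}\ip{t_{i-1}\bar q_{t_{i-1}}-t_i\bar q_{t_i}}{d_s}\ge-4TV,
\]
because $|\ip u{d_s}|\le1$ and every $s\in E_i$ satisfies $s\le t_i\le t_{i-1}$. By \eqref{eq:lam}, $\sum_{i\ge1}4T\lambda_i/L_{i-1}=16\kappa$. Also $\beta\,\KL(u\|p_0)\le R$. Combining these facts with \eqref{eq:pot},
\begin{equation}\label{eq:reg}
\Reg_{t_j}(u)\le7.5R+\lambda_j\|u\|^2_{\Sigma_j}+16\kappa V.
\end{equation}

\textbf{Step 3: the learner.}
Take $u=\bar q_{t_j}$ in \eqref{eq:reg}. Then $\|u\|_{\Sigma_j}^2\le V$ and $\lambda_j\le2\kappa$, so Lemma~\ref{lem:var} gives $V_{t_j}\le1+2S+15R+36\kappa V$. Maximize over $j$ and use $36\kappa\le1/3$ and $R\ge1$. This gives
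\[
V\le3S+24R.
\]

\textbf{Step 4: combining the bounds.}
Take $j=0$ in \eqref{eq:reg}, where $t_0=T$ and $\lambda_0=0$. For every $u$,
\begin{equation}\label{eq:final}
\Reg_T(u)\le7.5R+384\kappa R+48\kappa S\le11R+48\kappa S\le12R.
\end{equation}
Definition~\ref{def} gives $\sum_t\ip{q_t}{g(\theta_t)}\le Tv^*+C\sqrt T$. Letting $u$ range over the vertices of $\Delta^k$, we obtain
\[
\max_i\sum_{t=1}^Tg_i(\theta_t)\le Tv^*+C\sqrt T+12MR.
\]
Dividing by $T$ proves the first claim. The dependence of $R$ on $S$ was used only in the last inequality of \eqref{eq:final}. With $R=5(\Gamma T)^{1/3}$ we have $48\kappa S\le0.4S$ there instead, which proves the second claim.
\end{proof}

\section{Lower Bound for the Time Average}\label{app:lower}

In this appendix, we prove Theorem~\ref{thm:lower}. The learner first imposes regret on the sampler, and then spends the rest of its own regret allowance by doing poorly on all tasks.

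\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: the instance.}
Rescale so that $M=4$. In this proof $S$ denotes the rescaled allowance $C\sqrt T$, so $(16T)^{1/3}\le S\le T/1024$ and hence $T\ge2^{17}$. Set
\[
r=\lfloor(ST)^{1/4}/2\rfloor,\qquad N=r^2,\qquad c=4N/T,\qquad\delta=S/(16N),\qquad T_0=T-2N.
\]
The assumptions give
\[
\tfrac14(ST)^{1/4}\le r\le\tfrac14S,\qquad2S\le N\le T/128,\qquad c,\delta\le1,\qquad cN\le\tfrac14S,\qquad c\delta T=\tfrac14S.
\]
Let $\Theta=\{(x,b):|x|\le1,\ c|x|\le b\le2\}$, with $g_1=1+b+x$ and $g_i=1+b-x$ for $i\ge2$. Then $v^*=1$. With $y_t=2q_{t,1}-1$, the learner's loss is $1+b_t+y_tx_t$. A best response is $(-\sign y_t,c)$ if $|y_t|>c$, and $(0,0)$ otherwise.

Let $B_t,X_t,Y_t,W_t$ be the partial sums of $b_s,x_s,y_s,y_sx_s$. The learner's regret after $t$ rounds is
\[
Z_t=B_t+W_t+(|Y_t|-ct)_+.
\]
A play whose loss is within $w$ of the best response increases $Z_t$ by at most $w$. Moreover, $\max_i\sum_tg_i(\theta_t)-Tv^*=B_T+|X_T|$. It suffices to construct a learner that always achieves
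\begin{equation}\label{eq:goal}
Z_T\le S\qquad\text{and}\qquad B_T+|X_T|\ge S+r/4.
\end{equation}
Indeed $r/4\ge(ST)^{1/4}/16$, and undoing the rescaling gives the theorem.

\textbf{Step 2: the first $T_0$ rounds.}
The learner best-responds if $|y_t|>c$, and plays $(-\delta\sign y_t,c\delta)$ otherwise. Each play is within $c\delta$ of the best response, so $Z_{T_0}\le S/4$. Let $P$ and $P'$ be the sums of $|y_t|$ over rounds of the first and second kind. Then $W_{T_0}=-P-\delta P'\le0$ and $P'\le cT_0$. The rest of the strategy depends on $P+P'$.

\textbf{Step 3: the case $P+P'\ge cT_0/2$.}
Since $|Y_{T_0}|\le P+P'$,
\[
B_{T_0}-Z_{T_0}\ge\delta P'+\min\{P,cT_0-P'\}\ge\delta\min\{P+P',cT_0\}\ge S/16\ge r/4.
\]
In the last $2N$ rounds the learner best-responds, but raises $b_t$ by equal amounts that total $\min\{S-Z_{T_0},2N\}$. Each raise is at most $1$, so these plays lie in $\Theta$. Then $Z_T\le S$ and $B_T\ge\min\{S+r/4,2N\}=S+r/4$, which proves \eqref{eq:goal}.

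\textbf{Step 4: the case $P+P'<cT_0/2$.}
Now $|Y_T|\le cT/2+2N=cT$ whatever the sampler does, so $Z_T=B_T+W_T$. As long as $|X_{t-1}|<r$, and for at most $N$ rounds, the learner plays $b_t=c$ and a sign $x_t\in\{\pm1\}$ with $x_t(X_{t-1}/r-y_t)\ge0$. In each such round,
\[
y_tx_t\le\frac{X_t^2-X_{t-1}^2-1}{2r}.
\]
Suppose this phase lasts $m$ rounds and ends at time $t'=T_0+m$. Write $X=X_{t'}$ and $D=W_{t'}-W_{T_0}$. We claim that
\[
D\le2r\qquad\text{and}\qquad|X|-D\ge r/2.
\]
If $m=0$, then $D=0$ and $|X|\ge r$. Otherwise $|X|\le r+1$ and $D\le(X^2-m)/(2r)\le2r$, so
\[
|X|-D\ge\frac r2+\frac{m-(|X|-r)^2}{2r}.
\]
The last numerator is nonnegative, because either $m=r^2$ or $r\le|X|\le r+1$. This proves the claim.

It follows that $B_{t'}+W_{t'}\le Z_{T_0}+cN+2r\le S$. At least $N$ rounds remain. In them the learner plays $x_t=0$ and equal values of $b_t$ that total $\min\{S-B_{t'}-W_{t'},N\}$. Then $Z_T\le S$. Since $W_{t'}\le D$,
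\[
B_T+|X_T|\ge\min\{S+|X|-D,\,N\}\ge S+r/2.\qedhere
\]
\end{proof}

\section{Convergence with Reweighting}\label{app:wup}

In this appendix, we prove Theorem~\ref{thm:weighted}(a). We construct a convex potential for each error scale, and then let the sampler optimize their weighted sum. Let $K=k+1$ and $\mathcal Z=\Delta^k\times[0,1]\subset\R^K$. A \emph{cut} is a vector $a\in[-1,1]^K$, and $A+a$ denotes the list $A$ with $a$ appended. We use Pr\'ekopa's theorem~\cite{prekopa}: marginals of log-concave functions are log-concave.

\begin{lemma}[One scale]\label{lem:scale}
Fix an integer $j\ge0$. Put $\gamma=2^{-j}$, $m=\min\{K,4^j\}$ and
\[
D_j=m\log\frac{12e}{\gamma\sqrt m}+\frac{144}{\gamma^2}\log\lceil K/m\rceil.
\]
There are convex functions $F_A:\R^K\to[0,\infty]$, indexed by finite lists of cuts and finite on a neighborhood of $\mathcal Z$, with the following properties.
\begin{enumerate}
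\item[(i)] If $z\in\mathcal Z$ and $\ip az\le0$ for all $a\in A$, then $F_A(z)\le D_j+|A|/24$.
\item[(ii)] If $\xi\in\partial F_A(z)$ and a cut $a$ has $\ip az\ge\gamma$, then $F_{A+a}(z')\ge F_A(z)+\ip\xi{z'-z}+1/12$ for all $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.}
Partition $[K]$ into $m$ nonempty blocks of size at most $\lceil K/m\rceil$. Let $\Pi:\R^K\to\R^m$ sum each block, and let $H:\R^m\to\R^K$ spread each coordinate evenly over its block. Put $\mathcal P=\{p\ge0:\|p\|_1\le3\}$ and $\mathcal X=\Pi\mathcal P$, so $\operatorname{vol}\mathcal X=3^m/m!\le(3e/m)^m$.

The function $\psi(p)=\sum_ip_i\log(p_i/(H\Pi p)_i)$ is continuous and convex on $\mathcal P$, with values in $[0,3\log\lceil K/m\rceil]$. On each fiber $\mathcal P_x=\{p\in\mathcal P:\Pi p=x\}$ it differs from negative entropy by a constant. Hence it is $\frac13$-strongly convex there for $\|\cdot\|_1$.

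Let $h=\gamma/(8\sqrt m)$ and $o=hH\mathbf 1$, and note that $hm\le1/8$. For $\xi\in\R^K$ define
\[
W(p)=\frac{48}{\gamma^2}\psi(p)+\frac1\gamma\sum_{a\in A}\ip a{p-o}_+-\ip\xi{p-o},\qquad w(x)=\min_{p\in\mathcal P_x}W(p).
\]
The minimizer $p(x)$ is unique, and
\begin{equation}\label{eq:growth}
W(p)\ge w(x)+8\|p-p(x)\|_1^2/\gamma^2\qquad\text{for }p\in\mathcal P_x.
\end{equation}
Set
\[
\Lambda_A(\xi)=\log\Big(\frac1{\operatorname{vol}\mathcal X}\int_{\mathcal X}e^{-w(x)}dx\Big),\qquad F_A(z)=\sup_\xi\{\ip\xi z-\Lambda_A(\xi)\}.
\]
Since $\Lambda_A(0)\le0$, we have $F_A\ge0$. The function $\Lambda_A$ is finite and convex. By Danskin's theorem and dominated convergence, it has gradient $\E_{x\sim\nu}[p(x)-o]$, where $\nu$ has density proportional to $e^{-w}$.

\textbf{Step 2: property (i).}
Let $\zeta$ be uniform on $[-h,h]^m$ and put $p=z+o+H\zeta$. Then $p\in\mathcal P$, and $\Pi p$ is uniform on a cube of volume $(2h)^m$. Restrict the integral to this cube and apply Jensen's inequality:
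\[
\Lambda_A(\xi)\ge-m\log\frac{3e}{2hm}-\E W(p).
\]
For $a\in A$, the variable $\ip a{H\zeta}$ is symmetric with variance at most $mh^2/3$. Hence $\E\ip a{p-o}_+\le\frac h2\sqrt{m/3}\le\gamma/24$. Since $\E[p-o]=z$, property (i) follows. The same argument with a cube of half the width shows that $F_A$ is finite near $\mathcal Z$ for every $A$.

\textbf{Step 3: property (ii).}
We prove a variant of Gr\"unbaum's inequality~\cite{grunbaum}. Since $\xi\in\partial F_A(z)$, we have $z=\nabla\Lambda_A(\xi)$ and $F_A(z)=\ip\xi z-\Lambda_A(\xi)$. It suffices to show that $\Lambda_{A+a}(\xi)\le\Lambda_A(\xi)-1/12$.

Draw $x\sim\nu$ and an independent standard exponential variable $\omega$. Define
\[
s(x)=\ip a{p(x)-o},\qquad Y=\max\{\ip a{p-o}:p\in\mathcal P_x,\ W(p)\le w(x)+\omega\}.
\]
Then $\E s=\ip az\ge\gamma$, and $s\le Y\le s+\gamma\sqrt{\omega/8}$ by \eqref{eq:growth}. The tail $\varphi(r)=\Pr(Y\ge r)$ is proportional to
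\[
\int_{\mathcal X}\exp\big(-\inf\{W(p):p\in\mathcal P_x,\ \ip a{p-o}\ge r\}\big)\,dx.
\]
The infimum is jointly convex in $(x,r)$, so $\varphi$ is log-concave. As for any random variable, $\Pr(\varphi(Y)\le t)\le t$ for $t\in[0,1]$. Jensen's inequality therefore gives $\log\varphi(\E Y)\ge\E\log\varphi(Y)\ge-1$. Thus $\Pr(Y\ge\gamma)\ge e^{-1}$, and
\[
\nu(s\ge\gamma/2)\ge e^{-1}-\Pr(\omega>2)=e^{-1}-e^{-2}.
\]
Appending $a$ never lowers $w(x)$. When $s(x)\ge\gamma/2$, inequality \eqref{eq:growth} shows that it raises $w(x)$ by at least $\min_{t\ge0}(8t^2+\frac12-t)=15/32$. Hence
\[
\Lambda_{A+a}(\xi)-\Lambda_A(\xi)\le-(e^{-1}-e^{-2})(1-e^{-15/32})<-1/12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}(a)]
\textbf{Step 1: the sampler.}
Rescale so that $M=1$. Let $\tau_t=\sqrt{\log(ek/t)/t}$ for $t\le k$ and $\tau_t=k^{3/2}/t^2$ for $t>k$. Let $j_t$ be the least $j\ge0$ with $2^{-j}\le\tau_t$, which is nondecreasing in $t$. Keep an initially empty list $A_j$ for each scale, with potential $F^j_{A_j}$ from Lemma~\ref{lem:scale}. In round $t$, choose a maximizer $z_t=(q_t,v_t)$ over $\mathcal Z$ of
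\[
\Psi_t(q,v)=tv-48\sum_{j\le j_t}2^{-j}F^j_{A_j}(q,v),
\]
and play $q_t$. Form the cut $a_t=(-\ell_t,1)$ and the shortfall $r_t=\ip{a_t}{z_t}=v_t-\ip{q_t}{\ell_t}\le1$. If $r_t\ge2^{-j_t}$, find $j\le j_t$ with $2^{-j}\le r_t<2^{1-j}$, append $a_t$ to $A_j$, and put $\gamma_t=2^{-j}$. Otherwise put $\gamma_t=0$. In both cases $r_t\le2\gamma_t+\tau_t$.

\textbf{Step 2: the potential.}
Let $\Psi_t^+$ denote $\Psi_t$ with the updated lists, and let $\Psi_0^+=0$. The potentials are finite near $\mathcal Z$. By optimality of $z_t$, they therefore have subgradients at $z_t$ for which the resulting linearization of $\Psi_t$ is maximized over $\mathcal Z$ at $z_t$. Apply property (ii) to the updated scale and convexity to the others. This gives $\max\Psi_t^+\le\Psi_t(z_t)-4\gamma_t$.

Since the potentials are nonnegative, $\Psi_t(z_t)\le\Psi^+_{t-1}(z_t)+v_t$. By induction,
\[
\max_{\mathcal Z}\Psi_T^+\le\sum_{t\le T}(v_t-4\gamma_t).
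\]
By the minimax theorem, some $u\in\Delta^k$ has $\ip u{\ell_t}\ge\hat v_T$ for every $t\le T$. So $\ip{a_t}{(u,\hat v_T)}\le0$ for every $t$, and property (i) gives
\[
\max_{\mathcal Z}\Psi_T^+\ge T\hat v_T-48\sum_{j\le j_T}2^{-j}D_j-2\sum_{t\le T}\gamma_t.
\]
Combine the two bounds with $v_t-2\gamma_t\le\ip{q_t}{\ell_t}+\tau_t$ and Definition~\ref{def}:
\begin{equation}\label{eq:wfinal}
T\hat v_T\le Tv^*+C\sqrt T+\sum_{t\le T}\tau_t+48\sum_{j\le j_T}2^{-j}D_j.
\end{equation}

\textbf{Step 3: summing the scales.}
For $t\le n$ we have $\tau_t\le t^{-1/2}(\sqrt{\log(ek/n)}+\sqrt{\log(n/t)})$. Also $\sum_{t>k}\tau_t\le\sqrt k$. So the first sum in \eqref{eq:wfinal} is $O(\sqrt{n\log(ek/n)})$.

For the second sum, put $x=2^j/\sqrt K$. Then $2^{-j}D_j$ is $O(\sqrt K\,x\log(e/x))$ if $x\le1$, and $O(\sqrt K\,x^{-1}\log(ex))$ if $x>1$. The sum over all $j$ is therefore $O(\sqrt k)$, which settles the case $T\ge k$.

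Now let $T<k$, so that $\rho(k,T)=\tau_T$. We may assume $\tau_T\le1$, since otherwise the claim is trivial. The same estimates bound the sum over $j\le j_T$ by $O(2^{j_T}\log(e+K/4^{j_T}))$. Here $1/\tau_T\le2^{j_T}\le2/\tau_T$ and $\log(e+K\tau_T^2)=O(\log(ek/T))$. Hence the sum is $O(\sqrt{T\log(ek/T)})$.
\end{proof}

\section{Lower Bound with Reweighting}\label{app:wlow}

In this appendix, we prove Theorem~\ref{thm:weighted}(b). Step 1 is a known fact about polytopes~\cite{litvak,guedon}, whose proof we include. The sign-guessing argument in Step 3 follows~\cite{bgp}. We use a weak form of the $\varepsilon$-net theorem~\cite{hw}: for an absolute constant $c_0\ge1$ and every $p\in(0,1)$, some set of at most $c_0N/p^2$ points of $\{\pm1\}^N$ meets every halfspace that contains at least a $p$ fraction of $\{\pm1\}^N$.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}(b)]
\textbf{Step 1: a polytope containing a cube.}
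We find $x_1,\dots,x_k\in\{\pm1\}^N$ whose convex hull contains $[-\gamma,\gamma]^N$, where $N\le n$ and
\begin{equation}\label{eq:cube}
\gamma N/T=\Omega(\min\{1,\rho(k,T)\}).
\end{equation}
If $n<128c_0$, take $N=\gamma=1$ and use both signs. Otherwise let
\[
N=\lfloor n/(128c_0)\rfloor,\qquad m=\min\{N,\,1+\lfloor\log_{128}(k/n)\rfloor\},\qquad\gamma=\tfrac12\lceil N/m\rceil^{-1/2}.
\]
In both cases \eqref{eq:cube} holds.

In the second case, split $[N]$ into $m$ groups of size at most $\lceil N/m\rceil$. Fix $y\in\R^N$ and draw $x$ uniformly from $\{\pm1\}^N$. By symmetry and the Paley--Zygmund inequality, each group $I$ independently satisfies $\ip{y_I}{x_I}\ge\frac12\|y_I\|_2\ge\gamma\|y_I\|_1$ with probability at least $3/32$. So $\ip yx\ge\gamma\|y\|_1$ with probability at least $p=(3/32)^m$. Since $c_0N/p^2\le c_0N128^m\le k$, there are $k$ points with $\max_i\ip y{x_i}\ge\gamma\|y\|_1$ for all $y$. Their convex hull contains the cube.

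\textbf{Step 2: the instance and the learner.}
Rescale so that $M=1$. For $s\in\{\pm1\}^N$, define policies $j\in[N]$ with gaps $g_i(j)=(1+s_jx_{ij})/2$. Let $f(q)=\min_{j\in[N]}\ip q{g(j)}$ and $v=\max_qf(q)$. Step 1 gives $v\ge(1+\gamma)/2$. Put $N'=\lceil N/2\rceil$ and
\[
\epsilon=\min\{1/2,\ C/\sqrt T+\gamma N'/(2T)\}.
\]
Add a policy $0$ whose gap is $v-\epsilon$ on every task. Then $v^*\le v-\epsilon$, while every mixture of the policies in $[N]$ has worst gap at least $v$.

The learner plays a best response within $[N]$, unless this would raise its regret against policy $0$ above $C\sqrt T$. In that case it plays policy $0$, and necessarily $f(q_t)>v-\epsilon$. Its regret against each policy in $[N]$ never increases, so it is $C$-low-regret. By \eqref{eq:cube}, it remains to show that, for some $s$, it avoids policy $0$ with probability at least $1/2$.

\textbf{Step 3: policy $0$ is not played.}
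Draw $s$ uniformly, and first consider the run in which the learner always best-responds within $[N]$. In round $t$, put $y=\sum_iq_{t,i}x_i$. Order $[N]$ by decreasing $|y_j|$ and then by index, and let the learner break ties in this order. Expose the signs not yet exposed, in this order, until one satisfies $s_jy_j\le0$ (a \emph{success}) or none remain. No index after a success is a better response, so the observed gaps depend only on exposed signs. A success also implies $f(q_t)\le1/2$.

Each exposure succeeds with conditional probability at least $1/2$. Hence, with probability at least $\Pr(\mathrm{Bin}(N,\frac12)\ge N')\ge1/2$, each of the first $N'$ rounds contains a success. On this event, the regret against policy $0$ after any $t\le T$ rounds is at most
\[
t\epsilon-\frac\gamma2\min\{t,N'\}\le\frac{tC}{\sqrt T}\le C\sqrt T.
\]
The learner of Step 2 then follows this run and never plays policy $0$. By averaging, the event has probability at least $1/2$ for some fixed $s$.
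\end{proof}

\end{document}
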